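# Optimal Policy Regret for Noisy Single-Peaked Bandits via Rationed Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

When opportunities are allocated repeatedly, the return from each recipient may grow at first and decline later. Lindner, Heidari and Krause model this situation as a *single-peaked bandit* and give an algorithm with sub-linear policy regret on each fixed, noise-free instance. We prove a finite-horizon, instance-specific regret bound that holds under noise, and we show that it is optimal in a strong sense. Any guarantee that any algorithm achieves on *increasing* concave rewards, as a function of a common bound on their growth, is achieved by our algorithm on *single-peaked* rewards, up to a universal constant. With $N$ arms, horizon $T$ and noise level $\sigma$, a default tuning has regret $O(N+N^{1/3}(\sigma T)^{2/3}+T\sqrt{\varepsilon})$, where $\varepsilon$ measures the arms' unrealized growth and tends to zero on every fixed instance. All three terms are necessary for algorithms that adapt to $\varepsilon$. Even for increasing rewards, this improves the noise term of earlier bounds by a factor $N^{2/3}(\log T)^{1/3}$. The upper bounds extend to all noise distributions of bounded variance.

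## 1 Introduction

Allocation decisions change the people and institutions that receive them. Consider an agency that funds one of several training programs each month. A young program improves with experience, so its early results understate its value. A mature program eventually runs out of suitable participants, so its past results overstate its value. The agency sees only noisy outcomes and cannot easily tell which phase a program is in.

How much should the agency spend on a program that is weak today but appears to be improving? Lindner, Heidari and Krause [1] formalize this question through single-peaked bandits and policy regret [2]. Their algorithm, Single-Peaked Optimism (SPO), credits each arm with all the growth that its history permits. Their main theorem states that, without noise, its regret on any fixed instance is $o(T)$. The theorem gives no rate, and noise is treated heuristically. They leave three problems open: regret bounds for general noise, instance-specific bounds, and the limits of optimism. We address all three.

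**Technical findings.** We introduce *Rationed Optimism* (RO), which limits the reward it will forgo to follow up evidence of growth (Section 3).

- We prove an explicit regret bound for every noisy single-peaked bandit and every horizon (Theorem 1 and Corollary 1).
- We show that RO matches every achievable growth-dependent guarantee for increasing rewards, up to a universal constant (Theorem 2). Its default tuning pays the smallest possible price for not knowing the growth (Theorem 3).
- Bounded variance suffices, at an additive cost of $O(N\log T)$ (Section 4).
- Without noise, the default tuning is never worse than SPO by more than a constant factor, in the worst case under any growth bound. On some instances it has regret $O(\sqrt T)$ while SPO has regret $\Omega(T)$ (Section 5).

**Broader implications.** In this model, worst-case regret is governed by how returns can grow. The possibility that they later decline, at an unknown time and an arbitrary speed, costs only a constant factor. Domain knowledge about the growth phase is therefore what the decision-maker needs most.

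### 1.1 Related Work

Heidari, Kearns and Roth [3] study increasing concave rewards and decreasing rewards separately. Most later work keeps the two cases apart.

For noisy increasing concave rewards, or *rising bandits*, the closest results are those of Metelli et al. [4], Fiandri et al. [5] and Song et al. [6]. With $\gamma_i(n)$ denoting the $n$-th increment of arm $i$, they obtain, for $q\in[0,1]$, regret

$$O\Big(N(\sigma T)^{2/3}(\log T)^{1/3}+NT^q\sum_{n\le\lceil T/N\rceil}\max_i\gamma_i(n)^q\Big).\tag{1}$$

Two-armed lower bounds, including one of order $T^{2/3}$, appear in [5]. Another line of work studies competitive ratios for rising bandits [7, 8, 9].

For decreasing rewards, or *rotting bandits*, Seznec et al. [10] obtain regret $O(N+\sigma\sqrt{NT\log T})$. The analyses of rising bandits use that a single arm is optimal, and those of rotting bandits use that greedy allocation is optimal. Both facts fail for single-peaked rewards. We know of no earlier finite-horizon regret bound for noisy single-peaked bandits.

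Several of our ingredients are borrowed. Extrapolating an estimated slope comes from [1, 3, 4], and minimizing an index over windows comes from [10]. Avoiding logarithms by bounding the expected worst underestimate follows the analysis of MOSS [11]. Our lower bounds hide one growing arm among arms that stop growing, as in [5, 8]. Describing all achievable regret trade-offs is in the spirit of [12, 13]. For heavy tails we use medians of means [14], combined across confidence levels as in [15].

## 2 The Noisy Single-Peaked Bandit Setting

There are $N\ge2$ arms and a known horizon $T\ge N$. Arm $i$ has an unknown reward function $f_i:\{1,\dots,T\}\to[0,1]$. Its $n$-th pull reveals $f_i(n)+\xi_i(n)$, where the variables $\xi_i(n)$ are independent and centered. Until Section 4, they are $\sigma$-sub-Gaussian for a known $\sigma\ge0$, that is, $\mathbb E\exp(t\xi_i(n))\le\exp(t^2\sigma^2/2)$ for all $t$.

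Let $F_i(m)=\sum_{n\le m}f_i(n)$. An algorithm that pulls arm $i$ a total of $n_i$ times has *policy regret*

$$R_T=\max_{n_1^*+\dots+n_N^*=T}\ \sum_iF_i(n_i^*)-\mathbb E\sum_iF_i(n_i).$$

**Definition 1 (Single-peaked bandit [1]).** The function $f_i$ is *single-peaked* if, for some tipping point $\bar m_i$, it is nondecreasing and concave on $\{1,\dots,\bar m_i\}$ and nonincreasing on $\{\bar m_i,\dots,T\}$. It is *rising* if one can take $\bar m_i=T$. A bandit is single-peaked, or rising, if all its arms are.

The *growth* and the *headroom* of arm $i$ are

$$\gamma_i(n)=\big(f_i(n+1)-f_i(n)\big)^+,\qquad r_i(n)=\sum_{t=n}^T\gamma_i(t),$$

with $\gamma_i(T)=0$. Thus $r_i(n)$ is the amount by which the arm will still improve after its $n$-th pull. The three sequences $\gamma_i$, $r_i$ and $g_i:=f_i+r_i$ are nonincreasing and take values in $[0,1]$.

Let $K=\lceil T/N\rceil$, so that $T\le NK\le2T$. The *average headroom* of the instance is

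$$\varepsilon=\max_i\frac1K\sum_{n=1}^Kr_i(n).$$

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

## 3 RO: An Algorithm That Rations Its Optimism

RO has two parameters. The number $b\ge1$ is, roughly, the reward it will forgo on any arm. The function $\beta(h,s)\ge0$, nondecreasing in $s$, is the additional reward it will forgo on an arm that still shows slope $s$ after about $h$ pulls.

A *scale* is an element of $\{\ell_0,2\ell_0,4\ell_0,\dots\}$, where $\ell_0=1$ until Section 4. For a scale $\ell$, the *window* $(\ell,j)$ consists of pulls $(j-1)\ell+1,\dots,j\ell$. Let $\hat\mu_i(\ell,j)$ be the mean of the observations of arm $i$ in this window.

For each scale $h$, define a slope estimate and an allowance for future growth:

$$\hat s_i(h)=\frac{\big(\hat\mu_i(h,4)-\hat\mu_i(h,2)\big)^+}{h},\qquad a_i(h)=\frac{4b}h+\min\Big\{\frac{\beta(h,\hat s_i(h)/6)}h,\ \frac{b\sqrt h}{\sigma}\,\hat s_i(h)\Big\}.$$

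The second entry of the minimum ensures that a slope at the noise level $\sigma h^{-3/2}$ earns an allowance of only $O(b/h)$. It is omitted if $\sigma=0$.

For $j\ge5$, let $h(\ell,j)$ be the largest scale $h$ with $4h\le(j-1)\ell$, and put

$$U_i(\ell,j)=\hat\mu_i(\ell,j)+\kappa(\ell,j)+a_i(h(\ell,j)),\qquad \kappa(\ell,j)=\frac{b+\sigma\sqrt{j\ell}}{\ell\,j^{1/6}}.$$

The *priority* of the $m$-th pull of arm $i$ is

$$p_i(m)=\min\Big(\{1\}\cup\{U_i(\ell,j):\ \ell\text{ a scale},\ j\ge5,\ j\ell<m\}\Big).$$

It is nonincreasing in $m$ and depends only on the first $m-1$ observations of arm $i$.

> **Algorithm 1: Rationed Optimism, RO$(b,\beta)$.**
> Set $n_i\gets0$ for every arm. In each of the $T$ rounds:
> 1. Let $i$ maximize $p_i(n_i+1)$, with ties going to the smallest index.
> 2. Pull arm $i$ and set $n_i\gets n_i+1$.

The algorithm never tries to locate a tipping point.

### 3.1 Regret Analysis

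Since its optimism is limited, RO may overlook some growth. The next definition measures how much.

**Definition 2 (Covering).** The pair $(b,\beta)$ *covers arm $i$ up to* $\eta\ge0$ if the following holds for every integer $1\le h\le T/4$ with $r_i(4h)>0$. Writing $r=r_i(4h)$ and $s=\gamma_i(4h)$,

$$\text{(C1)}\quad r\le\eta+\frac{\beta(h,s/12)}h,\qquad\qquad\text{(C2)}\quad r\exp\Big(-\frac{s^2b^3}{\sigma^2r^3}\Big)\le\eta.$$

Condition (C2) is void if $\sigma=0$.

**Theorem 1.** *Consider any single-peaked bandit, and suppose that $(b,\beta)$ covers every arm up to $\eta$. Let $B_i=\max_{h\le T}\beta(h,\gamma_i(h))$. Then RO$(b,\beta)$ satisfies*

$$R_T\le C\Big(Nb+\frac{\sigma^2T}b+\sum_iB_i+T\eta+T\varepsilon\Big).$$

The proof has three steps. We first bound how far an arm's priority ever falls below $g_i$. We then bound how far it exceeds $g_i$ after a *fixed* number of pulls. Finally, we condition on the other arms, which then act as a deterministic, nondecreasing price. This transfers the second bound to the random number of pulls without a union bound. Full proofs of all results are in Appendix B.

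The *default tuning* uses no information about the reward functions:

$$b=1+(\sigma K)^{2/3},\qquad\beta(h,s)=h\min\{1,12Ks\}\,\mathbf 1\{h\le K\}.$$

It extrapolates slopes over about $T/N$ pulls, whereas SPO extrapolates them over the whole remaining horizon.

**Corollary 1.** *Let $V=\max_i\max_{n\le K}n\min\{1,K\gamma_i(n)\}$. On every single-peaked bandit, the default tuning satisfies*

$$R_T\le C\big(N+N^{1/3}(\sigma T)^{2/3}+T\varepsilon+NV\big).$$

*Moreover,*

$$T\varepsilon+NV\le C\min\Big\{T\sqrt\varepsilon,\ \ N\max_i\sum_{n\le K}\min\{1,T\gamma_i(n)\}\Big\}.\tag{2}$$

For fixed reward functions on $\mathbb N$, the headroom $r_i(n)$ is bounded by the tail of a convergent series, so $\varepsilon\to0$ as $T\to\infty$. Corollary 1 therefore gives the sub-linear regret guarantee of [1], now with a rate and with noise.

### 3.2 Optimality

No algorithm has small regret on all instances, and algorithms differ in which growth patterns they favor. We compare RO with all of them.

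**Definition 3 (Achievable guarantee).** Let $\rho:[0,\infty)^T\to[0,\infty)$ be nondecreasing in the pointwise order. It is *achievable on rising bandits* if a single algorithm has regret at most $\rho(\gamma)$, for every $\gamma$, on every rising bandit with $\mathcal N(0,\sigma^2)$ noise and $\gamma_1,\dots,\gamma_N\le\gamma$.

Every algorithm $\mathcal A$, randomized or not, has a smallest such guarantee $\rho_{\mathcal A}$, namely its worst-case regret under each growth bound. We write $\mathbf 1_{[1,h]}$ for the indicator sequence of $\{1,\dots,h\}$.

**Theorem 2.** *Let $\rho$ be achievable on rising bandits, and set*

$$b=\frac{16\,\rho(0)}N,\qquad\beta(h,s)=\frac{192\,\rho(s\mathbf 1_{[1,h]})}N.\tag{3}$$

*Then $b\ge1$, and on every single-peaked bandit RO$(b,\beta)$ satisfies*

$$R_T\le C\max_i\rho(\gamma_i).$$

The constant does not depend on $N$, $T$, $\sigma$ or $\rho$. In particular, under every growth bound, single-peaked and rising bandits have the same minimax regret up to a universal constant, and RO attains it. The theorem says more than this, since one tuning matches a given algorithm under all growth bounds simultaneously.

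The next result justifies the default tuning.

**Theorem 3.** *Let $8/K\le\alpha\le1$, and let the noise be $\mathcal N(0,\sigma^2)$. Suppose that an algorithm has regret at most $T/3072$ on every rising bandit with $\varepsilon\le\alpha$. Then, for every $x\in[0,\alpha]$, its worst-case regret over rising bandits with $\varepsilon\le x$ is at least*

$$c\big(N+N^{1/3}(\alpha\sigma T)^{2/3}+T\sqrt{\alpha x}\big).$$

By Corollary 1, the default tuning meets this hypothesis for a small universal $\alpha$ once $T\ge CN(1+\sigma^2)$. Among algorithms that meet it, the rate $N+N^{1/3}(\sigma T)^{2/3}+T\sqrt\varepsilon$ is optimal in all four parameters.

## 4 A Median-Based Estimator to Handle Heavy Tails

We now assume only that the noise variables are independent and centered, with variance at most $\sigma^2$, where $\sigma>0$.

Fix a window of length $\ell$. For $k=1,2,4,\dots,\ell$, split it into $k$ equal blocks and let $M_k$ be a median of the block means. Put $z_k=4\sigma\sqrt{k/\ell}$ and $H_k=[M_k-z_k,M_k+z_k]$. Starting from $M_1$, project successively onto $H_2,H_4,\dots,H_\ell$.

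*Robust RO$(b,\beta)$* uses the resulting point as $\hat\mu_i(\ell,j)$. It replaces $(\sigma,b)$ by $(10\sigma,5b)$ in $a_i$ and $\kappa$. Its smallest scale $\ell_0$ is the least power of two that is at least $3\log_2T$.

**Theorem 4.** *Under bounded variance, robust RO satisfies the regret bounds of Theorem 1, Corollary 1 and Theorem 2, each with an additional term $CN\log T$.*

The additional term has the same order as the length of SPO's initial phase.

## 5 Comparison with SPO

SPO first pulls arms $1,\dots,N$ in turn, $\max\{\log T,2\}$ times each. Afterwards, when $t$ rounds have passed, it pulls an arm that maximizes

$$\sum_{k=1}^{T-t}\min\{1,\ f_i(n_i)+k\gamma_i(n_i-1)\}.$$

**Proposition 1.** *Let $\sigma=0$, and run RO with the default tuning.*

1. *On every single-peaked bandit, RO has regret at most $C\max_i\rho_{\mathrm{SPO}}(\gamma_i)$.*
2. *For $N\ge16$ and $T=N^2$, there is a rising bandit on which SPO has regret at least $T/64$ and RO has regret at most $C\sqrt T$.*

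The second statement exhibits a limit of optimism. When many arms look promising, following each one until its promise is refuted can consume the horizon.

## 6 Conclusion

We gave finite-horizon policy regret bounds for noisy single-peaked bandits. Up to a universal constant, they match every growth-dependent guarantee that is achievable when rewards only rise.

**Limitations.** RO needs $T$ and $\sigma$, whereas the algorithms of [4, 10] do not need $T$. Theorem 2 concerns worst-case regret under a growth bound shared by all arms. It does not give optimality on each individual instance, or gap-dependent rates. We have not optimized the constants or tested RO empirically.

**Future work.** Natural next steps are (1) extending Theorem 2 to guarantees with a separate growth bound for each arm, (2) adapting to unknown $T$ and $\sigma$, and (3) treating rewards with several peaks.

## A Monotone Bandits

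### A.1 Increasing Reward Functions

Since $\min\{1,x\}\le x^q$ for $q\in[0,1]$, Corollary 1 gives

$$R_T\le C\Big(N+N^{1/3}(\sigma T)^{2/3}+NT^q\max_i\sum_{n\le K}\gamma_i(n)^q\Big).$$

Compared with (1), the growth term is no larger and the noise term is smaller by a factor $N^{2/3}(\log T)^{1/3}$. The term $N$ is unavoidable, by Lemma 5 below.

### A.2 Decreasing Reward Functions and Early Tipping Points

Suppose that $\bar m_i\le M$ for all arms and a known $M\ge1$. Decreasing rewards are the case $M=1$. Take $b=M+\sigma\sqrt K$ and $\beta\equiv M$.

In Definition 2, $r>0$ implies $4h<M$ and $r\le Ms$. Hence (C1) holds, and the exponent in (C2) is at least $b/\sigma^2$ in absolute value. We may therefore take $\eta=\sigma^2/b$. Since $\varepsilon\le M/K$, Theorem 1 gives $R_T\le C(NM+\sigma\sqrt{NT})$.

## B Proofs of Theoretical Statements

We regard all $NT$ observations as drawn in advance. Only windows contained in $\{1,\dots,T\}$ are considered, and empty maxima are zero.

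### B.1 Upper Bounds

Let $e_i(\ell,j)$ be the distance from $\hat\mu_i(\ell,j)$ to the interval between the smallest and largest values of $f_i$ on the window. The proof uses only two properties of the estimates. The estimates of arm $i$ are functions of that arm's observations, and

$$\Pr\big(e_i(\ell,j)>x\big)\le2\exp\Big(-\frac{\ell x^2}{2\sigma^2}\Big)\quad\text{for all }x>0.\tag{4}$$

In particular, $\|e_i(\ell,j)\|_6\le C\sigma/\sqrt\ell$. If $\sigma=0$, then $e_i=0$. We keep $\ell_0$ general, and we drop the arm index in the next three lemmas.

**Lemma 1.** *For a scale $h\le T/4$, let $\delta(h)=(e(h,2)+e(h,4))/h$. Then*

$$\gamma(4h)-\delta(h)\le\hat s(h)\le3\gamma(h)+\delta(h).$$

*Proof.* Take $t$ in window $(h,2)$ and $t'$ in window $(h,4)$. Then $h\le t'-t\le3h$, so $f(t')-f(t)\le3h\gamma(h)$. This gives the upper bound.

The lower bound is trivial if $\gamma(4h)=0$. Otherwise all increments of $f$ before $4h$ are at least $\gamma(4h)$, so $f(t')-f(t)\ge h\gamma(4h)$. ∎

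**Lemma 2 (Underestimation).** *Let $Z=\max_{m\le T}(g(m)-p(m))^+$. Then $\mathbb EZ\le C(\sigma^2/b+\eta)$.*

*Proof.* Consider a window $(\ell,j)$ with $j\ge5$ and $j\ell<m$, and let $h=h(\ell,j)$. Every $t$ in the window satisfies $4h<t<m$, so $f(t)=g(t)-r(t)\ge g(m)-r(4h)$. Since also $g\le1$, we obtain $Z\le Z'+Z''$, where

$$Z'=\max_{\ell,\ j\ge5}\big(e(\ell,j)-\kappa(\ell,j)\big)^+,\qquad Z''=\max_{\text{scales }h\le T/4}\big(r(4h)-a(h)\big)^+.$$

If $\sigma=0$, then $Z'=0$, and Lemma 1 and (C1) give $Z''\le\eta$. So let $\sigma>0$.

*Bounding $Z'$.* Put $x=\sigma\sqrt{j\ell}/b$. Since $(e-\kappa)^+\le e^6/\kappa^5$,

$$\mathbb E\big(e(\ell,j)-\kappa(\ell,j)\big)^+\le\frac{C\sigma^6}{\ell^3\kappa(\ell,j)^5}=C\,\frac{\sigma^2}b\,j^{-7/6}\,\frac{x^4}{(1+x)^5}.$$

For fixed $j$, the values of $x$ form a geometric progression with ratio $\sqrt2$, so the last factor has a bounded sum over $\ell$. Summing over $j$ gives $\mathbb EZ'\le C\sigma^2/b$.

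*Bounding $Z''$.* For a scale $h$, write $r=r(4h)$, $s=\gamma(4h)$ and $y=rh/b$. Call $h$ *critical* if $r>4\eta$ and $y>4$. Any other scale has $r-a(h)\le4\eta$, because $a(h)\ge4b/h$.

Let $h$ be critical, and put $\Lambda=s^2b^3/(\sigma^2r^3)$. By (C2), $\eta>0$ and $\Lambda\ge\ln(r/\eta)>1$.

Suppose that $\delta(h)\le s/2$, so that $\hat s(h)\ge s/2$. The first entry of the minimum in $a(h)$ is then at least $r-\eta$, by (C1). The second is at least

$$\frac{sb\sqrt h}{2\sigma}=r\sqrt{\Lambda y/4}\ge r.$$

Hence $r-a(h)\le\eta$ in this case.

By (4), the opposite case has probability

$$\Pr(\delta(h)>s/2)\le4\exp\Big(-\frac{s^2h^3}{32\sigma^2}\Big)=4\exp\Big(-\frac{\Lambda y^3}{32}\Big)\le C\Big(\frac\eta r\Big)^2\exp\Big(-\frac{y^3}{32}\Big).$$

The last step uses $\Lambda y^3/32\ge2\Lambda+y^3/32-2$, which holds because $\Lambda\ge1$ and $y^3/32\ge2$. Therefore

$$\mathbb EZ''\le4\eta+C\sum_{h\text{ critical}}\frac{\eta^2}r\exp(-y^3/32).$$

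Group the critical scales by the integer $k\ge2$ with $2^k\eta<r\le2^{k+1}\eta$. Within a group, $r$ varies by less than a factor of two and successive scales at least double. So the $t$-th smallest scale of the group has $y>2^t$. Group $k$ thus contributes at most $C2^{-k}\eta$, and $\mathbb EZ''\le C\eta$. ∎

**Lemma 3 (Overestimation).** *For a fixed $m\le T$, let $X(m)=\sum_{n\le m}(p(m)-g(n))^+$. Then*

$$\|X(m)\|_4\le C(\ell_0+b+B+\sigma\sqrt m).$$

*Proof.* We first bound the allowance. If $\delta(h)\le3\gamma(h)$, Lemma 1 gives $\hat s(h)/6\le\gamma(h)$, so the minimum in $a(h)$ is at most $B/h$. Otherwise $\sigma>0$ and $\hat s(h)\le2\delta(h)$, so the minimum is at most $2\delta(h)b\sqrt h/\sigma$. Since $\|\delta(h)\|_4\le C\sigma h^{-3/2}$,

$$\|a(h)\|_4\le C(b+B)/h.\tag{5}$$

Call a scale $\ell$ *available* if $5\ell<m$. For such a scale, let $j=\lfloor(m-1)/\ell\rfloor\ge5$ and

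$$d_\ell=e(\ell,j)+\kappa(\ell,j)+a(h(\ell,j)).$$

We have $m-\ell\le j\ell<m$. It follows that $j\ge4m/(5\ell)$ and $h(\ell,j)>(j-1)\ell/8>3m/40$. With (5), this gives

$$\|\ell d_\ell\|_4\le C\Big(\sigma\sqrt\ell+(b+\sigma\sqrt m)(\ell/m)^{1/6}+(b+B)\,\ell/m\Big).\tag{6}$$

The window $(\ell,j)$ starts no earlier than $m-2\ell+1$. If $2\ell\le m-n+1$, then $f\le g(n)$ on this window, and so $p(m)-g(n)\le d_\ell$.

Assign each $n\le m$ to the largest available $\ell$ with $2\ell\le m-n+1$. At most $5\ell_0$ values of $n$ remain unassigned, and each contributes at most $1$ to $X(m)$. The largest available scale receives at most $m\le10\ell$ values, and any other scale receives at most $2\ell$. Hence

$$X(m)\le5\ell_0+10\sum_{\ell\text{ available}}\ell d_\ell.$$

Minkowski's inequality and the geometric sums in (6) finish the proof. ∎

**Proof of Theorem 1.** Sort the $NT$ pairs $(i,m)$ by decreasing priority, breaking ties by smaller $i$ and then by smaller $m$. Each $p_i$ is nonincreasing, so the set $P$ of pulls made by RO consists of the first $T$ pairs.

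*Step 1: prices.* For $1\le m\le T$, let $\lambda_i(m)$ be the priority of the $(T-m+1)$-th pair among those of the arms other than $i$. The sequence $\lambda_i$ is nondecreasing and independent of the observations of arm $i$. RO selects exactly the first $T-n_i$ pairs of the other arms. Consequently:

- if $n_i\ge m$, then $p_i(m)\ge\lambda_i(m)$;
- if $n_i\ge1$, then every unselected pair of another arm has priority at most $\lambda_i(n_i)$.

Define $\Gamma_i(m)=\sum_{n\le m}(\lambda_i(m)-g_i(n))^+$, with $\Gamma_i(0)=0$. This is nondecreasing in $m$.

*Step 2: decomposing the regret.* Let $P^*$ be the set of pairs of an optimal allocation $(n_i^*)$. Match $P^*\setminus P$ bijectively with $P\setminus P^*$. If $(j,m)$ is matched with $(i,n)$, then $n_j<n_j^*$ and $n_i>n_i^*$, so $j\ne i$. Hence

$$g_j(m)\le p_j(m)+Z_j\le\lambda_i(n_i)+Z_j.$$

Using $f\le g$ on $P^*$ and $f=g-r$ on $P$, we get

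$$R_T\le\sum_jn_j^*\,\mathbb EZ_j+\mathbb E\sum_i\sum_{n\le n_i}r_i(n)+\sum_i\mathbb E\,\Gamma_i(n_i).\tag{7}$$

By Lemma 2, the first term is at most $CT(\sigma^2/b+\eta)$. Since $r_i$ is nonincreasing, $\sum_{n\le n_i}r_i(n)\le(n_i+K)\varepsilon$. So the second term is at most $3T\varepsilon$.

*Step 3: the random number of pulls.* Fix $i$ and condition on the observations of all other arms. The function $\Gamma_i$ is now deterministic, and Lemma 3 still applies to arm $i$. Let $\nu$ be the conditional mean of $n_i$, and put $W=C(\ell_0+b+B_i+\sigma\sqrt\nu)$, with the constant of Lemma 3.

For $x>0$, let $q$ be the conditional probability that $\Gamma_i(n_i)>x$, and suppose that $q>0$. Let $m$ be the least integer with $\Gamma_i(m)>x$. Then $q=\Pr(n_i\ge m)$, so $m\le\nu/q$.

On the event $n_i\ge m$ we have $p_i(m)\ge\lambda_i(m)$, and hence $X_i(m)\ge\Gamma_i(m)>x$. By Markov's inequality and Lemma 3,

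$$q\le\frac{\|X_i(m)\|_4^4}{x^4}\le\frac{W^4}{q^2x^4}.$$

Thus $q\le\min\{1,(W/x)^{4/3}\}$. Integrating over $x$ shows that the conditional mean of $\Gamma_i(n_i)$ is at most $4W$.

Remove the conditioning by Jensen's inequality, and use $\sum_i\sqrt{\mathbb En_i}\le\sqrt{NT}$. The last term of (7) is then at most

$$C\Big(N\ell_0+Nb+\sum_iB_i+\sigma\sqrt{NT}\Big).$$

Finally, $\sigma\sqrt{NT}\le Nb+\sigma^2T/b$. This proves the stated bound with an additional term $CN\ell_0$, which is absorbed by $Nb$ when $\ell_0=1$. ∎

**Proof of Corollary 1.** The default tuning has $B_i\le12V$. We show that it covers every arm up to $\eta=9\varepsilon$. Let $r$ and $s$ be as in Definition 2, and note that $r_i(K)\le\varepsilon$.

If $4h\ge K$, then $r\le\varepsilon$. Otherwise $r-r_i(K)\le\min\{1,Ks\}=\beta(h,s/12)/h$. This proves (C1).

For (C2), we may assume that $\sigma>0$ and $r>2\varepsilon$. Then $4h<K$ and

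$$\tfrac34r^2\le r^2-r_i(K)^2\le\sum_{t=4h}^{K-1}2r_i(t)\gamma_i(t)\le2sK\varepsilon.$$

Since $b^3\ge\sigma^2K^2$, we obtain

$$\Lambda:=\frac{s^2b^3}{\sigma^2r^3}\ge\frac{s^2K^2}{r^3}\ge\frac r{9\varepsilon^2}.$$

Therefore $r\exp(-\Lambda)\le r/\Lambda\le9\varepsilon^2\le9\varepsilon$.

If $\sigma^2\le K$, then $\sigma^2T/b\le N(\sigma K)^{2/3}$, and Theorem 1 gives the regret bound. If $\sigma^2>K$, then $N(\sigma K)^{2/3}\ge T$ and the bound is trivial.

It remains to prove (2). For $n\le K$,

$$K\varepsilon\ge\sum_{t\le n}r_i(t)\ge n^2\gamma_i(n)/2.$$

Since $\min\{1,x\}\le\sqrt x$, this gives $V\le K\sqrt{2\varepsilon}$, and the first bound follows. For the second, both $K\varepsilon$ and $V$ are at most $\max_i\sum_{n\le K}\min\{1,T\gamma_i(n)\}$. Indeed, $r_i(n)\le\min\{1,T\gamma_i(n)\}$ and $\gamma_i$ is nonincreasing. ∎

### B.2 Lower Bounds and Optimality

In Lemmas 4 and 5, $\rho$ is any guarantee achievable on rising bandits. For a rising function $v$, write $\gamma_v$ for its growth and $\langle v\rangle=\frac1T\sum_{n\le T}v(n)$ for its mean.

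**Lemma 4.** *Let $u,v$ be rising functions, let $\max u<\lambda\le\langle v\rangle$, and let $0\le m\le T/2$ be an integer. Put*

$$w=\sum_{n=1}^{m+1}(\lambda-u(n)),\qquad Q=\sum_{n=1}^m(u(n)-v(n))^2.$$

*Then at least one of the following holds:*

$$\rho(\gamma_u)>\frac{Nw}4,\qquad\qquad\rho(\max\{\gamma_u,\gamma_v\})\ge\frac T8\big(\langle v\rangle-\lambda\big)\exp(-Q/\sigma^2).$$

*If $\sigma=0$, we require $Q=0$ and read the exponential as $1$.*

*Proof.* Consider an algorithm that achieves $\rho$, and suppose that the first alternative fails. Let arm 1 be constant at $\lambda$, and let all other arms equal $u$. Write $\mathbb P$ for the resulting law. The regret is at least $w\sum_{j\ge2}\mathbb P(n_j>m)$ and at most $Nw/4\le(N-1)w/2$. So for some $j\ge2$, the event $E=\{n_j\le m\}$ has $\mathbb P(E)\ge1/2$.

Replace arm $j$ by $v$, and call the new law $\mathbb P'$. The event $E$ is determined by the first $m$ observations of arm $j$, the observations of the other arms, and the algorithm's randomness. The Gaussian likelihood ratio $L=d\mathbb P/d\mathbb P'$ of these data satisfies $\mathbb E'L^2=\exp(Q/\sigma^2)$. By Cauchy–Schwarz,

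$$\mathbb P'(E)\ge\mathbb P(E)^2\exp(-Q/\sigma^2)\ge\tfrac14\exp(-Q/\sigma^2).$$

In the new instance, every arm other than $j$ pays at most $\lambda$. On $E$, the loss relative to always pulling $j$ is therefore at least

$$\sum_{n>n_j}(v(n)-\lambda)\ge(T-n_j)(\langle v\rangle-\lambda)\ge\tfrac T2(\langle v\rangle-\lambda),$$

because $v$ is nondecreasing. The loss relative to the optimum is never negative, so the second alternative holds. ∎

**Lemma 5.** *Define $(b,\beta)$ by (3). Then $b\ge1$. Moreover, for every single-peaked arm $i$ with $\rho(\gamma_i)\le T/128$:*

- *(a) $\sigma^2T/b\le32\rho(0)$;*
- *(b) $\frac1K\sum_{n\le K}r_i(n)\le512\rho(\gamma_i)/T$;*
- *(c) $(b,\beta)$ covers the arm up to $384\rho(\gamma_i)/T$.*

*Proof.* Lemma 4 with $u\equiv0$, $v\equiv1$, $\lambda=1/2$ and $m=0$ gives

$$\rho(0)\ge\min\{N/8,\,T/16\}\ge N/16.$$

Hence $b\ge1$. If $\rho(\gamma_i)\le T/128$, it also follows that $N\le T/8$. So $k=\lfloor T/(8N)\rfloor$ satisfies $k\ge1$ and $k\ge T/(16N)$.

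*(a)* We may assume that $\sigma>0$. Take $\lambda=32\rho(0)/T\le1/4$, $u\equiv0$, $v\equiv2\lambda$ and $m=k$. Then $w=(k+1)\lambda\ge4\rho(0)/N$, so the first alternative of Lemma 4 fails. The second reads

$$\rho(0)\ge4\rho(0)\exp(-4k\lambda^2/\sigma^2).$$

Hence $\sigma^2\le4k\lambda^2\le512\rho(0)^2/(NT)$, which is (a).

*(b)* Let $S=\sum_{n\le k}r_i(n)$, and assume that $S>0$. Since $k\le K$ and $r_i$ is nonincreasing, it suffices to bound $S/k$. Let $m$ be the largest $n\le k$ with $r_i(n)\ge S/(2k)$. Then $\sum_{n\le m}r_i(n)\ge S/2$. Take

$$v=1-r_i,\qquad u(n)=v(\min\{n,m\}),\qquad\lambda=1-\tfrac34r_i(m).$$

Both functions are rising with growth at most $\gamma_i$, and $Q=0$. For $n\le m$ we have $\lambda-u(n)\ge r_i(n)/4$, so $w\ge S/8$.

The sequence $r_i$ is convex and vanishes at $T$, so $\sum_{n>m}r_i(n)\le Tr_i(m)/2$. Also, $S\le2kr_i(m)\le Tr_i(m)/8$. Together these give

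$$\langle v\rangle-\lambda\ge r_i(m)/8\ge S/(16k).$$

By Lemma 4,

$$\rho(\gamma_i)\ge\min\Big\{\frac{NS}{32},\frac{TS}{128k}\Big\}\ge\frac{TS}{512k}.$$

*(c)* Let $h,r,s$ be as in Definition 2, and put $v_0(n)=\sum_{t<n}\min\{s,\gamma_i(t)\}$. This function is rising, equals $(n-1)s$ for $n\le4h$, and satisfies $v_0(T)=(4h-1)s+r\le r_i(1)\le1$. By concavity,

$$\langle v_0\rangle\ge v_0(T)/2\ge(h-1)s+r/2.$$

For (C1), take

$$v=v_0/12,\qquad u(n)=v(\min\{n,h\}),\qquad\lambda=u(h)+r/48,\qquad m=h.$$

Then $Q=0$, $w\ge hr/48$ and $\langle v\rangle-\lambda\ge r/48$. Both functions have growth at most $\gamma_i$, and $\gamma_u\le\frac s{12}\mathbf 1_{[1,h]}$. The first alternative of Lemma 4 gives $\beta(h,s/12)>hr$. The second gives $r\le384\rho(\gamma_i)/T$. Either one implies (C1).

For (C2), let $\sigma>0$ and $m=\lfloor b/r\rfloor$. If $m>T/2$, then $r<2b/T\le16\rho(\gamma_i)/T$, which suffices. Otherwise take $u\equiv0$, $v=v_0$ and $\lambda=r/4$. Then $w\ge b/4=4\rho(0)/N$, so the first alternative fails. Since $Q\le s^2m^3\le s^2b^3/r^3$, the second gives

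$$\rho(\gamma_i)\ge\frac{Tr}{32}\exp\Big(-\frac{s^2b^3}{\sigma^2r^3}\Big).\qquad∎$$

**Proof of Theorem 2.** The parameters are valid, since $b\ge1$ by Lemma 5 and $\beta$ is nondecreasing in $s$. Let $\rho^*=\max_i\rho(\gamma_i)$. If $\rho^*>T/128$, the claim follows from $R_T\le T$.

Otherwise, Lemma 5 shows that every arm is covered up to $\eta=384\rho^*/T$. It also shows that $\sigma^2T/b$ and $T\varepsilon$ are at most $C\rho^*$. By definition, $Nb=16\rho(0)\le16\rho^*$. Finally, $\gamma_i(h)\mathbf 1_{[1,h]}\le\gamma_i$ for all $h$, so $B_i\le192\rho^*/N$. Every term in Theorem 1 is thus at most $C\rho^*$. ∎

**Proof of Theorem 3.** Let $\rho=\rho_{\mathcal A}$ for the given algorithm $\mathcal A$, and define $(b,\beta)$ by (3). Put $M=\lfloor\alpha K\rfloor$, so that $8\le M<T$ and $M\ge\alpha K/2$.

The rising function $\min\{n-1,M\}/M$ has growth $\gamma=M^{-1}\mathbf 1_{[1,M]}$. Every bandit with growth at most $\gamma$ has $\varepsilon\le M/K\le\alpha$. So $\rho(\gamma)\le T/3072$, and by Lemma 5 this function is covered up to $1/8$. For $1\le h\le M/8$, it has $r\ge1/2$ and $s=1/M$ in Definition 2.

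If $\sigma>0$, condition (C2) at $h=1$ gives $b^3\ge\sigma^2M^2/8$. Together with $b\ge1$, this yields

$$\rho(0)=\frac{Nb}{16}\ge c\big(N+N^{1/3}(\alpha\sigma T)^{2/3}\big).$$

This lower bound concerns instances with $\varepsilon=0$.

Next let $h=\lfloor\sqrt{xMK}/16\rfloor$. Since $xK\le2M$, we have $h\le M/8$. If $h\ge1$, condition (C1) gives $\beta(h,1/(12M))\ge3h/8$, that is,

$$\rho\Big(\frac1{12M}\mathbf 1_{[1,h]}\Big)\ge\frac{Nh}{512}.$$

Bandits under this growth bound have $\varepsilon\le h^2/(12MK)\le x$. If $h=0$, we use $\rho(0)\ge N/16$ instead. In both cases, the worst-case regret over $\varepsilon\le x$ is at least $cN(h+1)\ge cT\sqrt{\alpha x}$. Averaging the two lower bounds completes the proof. ∎

### B.3 Handling Heavy Tails

**Proof of Theorem 4.** Fix an arm and a window of length $\ell$. Let $J$ be the interval spanned by the true rewards on the window, and let $d$ be the distance from the estimate to $J$.

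By Chebyshev's inequality, each of the $k$ block means is farther than $z_k$ from $J$ with probability at most $1/16$. The blocks are independent, so this happens for at least half of them with probability at most $2^k16^{-k/2}=2^{-k}$. Otherwise $H_k$ meets $J$.

Suppose that $H_{k'}$ meets $J$ for all $k'\ge k$. After step $k$, the current point lies in $H_k$, and so within $2z_k$ of $J$. Projecting onto an interval that meets $J$ cannot increase the distance to $J$. Hence

$$\Pr\big(d>8\sigma\sqrt{k/\ell}\big)\le2^{1-k}\qquad(k=1,2,4,\dots,\ell).\tag{8}$$

For $8\sigma/\sqrt\ell\le x\le8\sigma$, apply (8) with the largest power of two $k\le\ell x^2/(64\sigma^2)$. Since $(\ln2)/128>1/200$,

$$\Pr(d>x)\le2\exp\Big(-\frac{\ell x^2}{2(10\sigma)^2}\Big).$$

For smaller $x$, the right-hand side exceeds one.

For the analysis only, replace each estimate with $d>8\sigma$ by the nearest point of $J$. The modified estimates depend only on their own arm's observations and satisfy (4) with $10\sigma$. The covering conditions remain true for $(10\sigma,5b)$, because $5^3\ge10^2$. So Appendix B.1 gives the bound of Theorem 1 for the modified run, with an additional term $CN\ell_0\le CN\log T$.

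There are at most $2NT$ windows. By (8) with $k=\ell\ge\ell_0$, the two runs differ with probability at most $4NT\cdot T^{-3}$. This changes the regret by at most $4N/T\le4$. Corollary 1 and Theorem 2 were derived from the bound of Theorem 1, so they carry over as well. ∎

### B.4 Comparison with SPO

**Proof of Proposition 1.** Choose an integer $m\ge1$ and numbers $s,\lambda>0$ with

$$2sm\le\lambda<\tfrac12\min\{1,sT/2\}.$$

Let arm $N$ be constant at $\lambda$, and let every other arm have rewards $s\min\{n-1,m\}$. Each pull of an arm $i<N$ loses at least $\lambda/2$.

Consider the main phase of SPO at a time $t\le T/2$. Arm $N$ has index $(T-t)\lambda$. An arm $i<N$ with $n_i\le m+1$ has index at least

$$\sum_{k=1}^{T-t}\min\{1,sk\}\ge\frac{T-t}2\min\{1,s(T-t)\}>(T-t)\lambda.$$

If SPO pulls arm $N$ in its main phase during the first $\lceil T/2\rceil$ rounds, every other arm has therefore been pulled more than $m$ times. If it does not, arm $N$ receives no more of those rounds than arm 1. In both cases,

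$$R_T(\mathrm{SPO})\ge\frac\lambda2\min\{(N-1)m,\ T/4\}.\tag{9}$$

*Part 1.* Let $\rho^*=\max_i\rho_{\mathrm{SPO}}(\gamma_i)$. We may assume that $\rho^*\le T/128$. Lemma 5 then gives $N+T\varepsilon\le C\rho^*$, so by Corollary 1 it remains to bound $NV$.

Indices $n<16$ contribute at most $16N$. For $16\le n\le K$ with $\gamma_i(n)>0$, take

$$s=\min\{\gamma_i(n),1/K\},\qquad m=\lfloor n/16\rfloor,\qquad\lambda=sK/8.$$

These values satisfy the condition above, and the resulting instance has growth at most $\gamma_i$. Since $m\ge n/32$ and $Nn\le2T$, inequality (9) gives

$$\rho^*\ge\frac{Nn\min\{1,K\gamma_i(n)\}}{1024}.$$

Hence $NV\le C\rho^*$.

*Part 2.* Take $s=1/T$, $m=N$ and $\lambda=1/8$. By (9), SPO has regret at least $T/64$. This instance has $K=N$, $\varepsilon\le1/N$ and $V\le1$. Corollary 1 therefore bounds the regret of RO by $CN=C\sqrt T$. ∎
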